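# Trading one circulant for many: Optimal preconditioning of banded least-squares Toeplitz equations on arbitrary convex sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Toeplitz matrices; Circulant matrices; Embeddings; Preconditioning; Hardy–Rellich inequality; Macbeath regions

**Abstract.** Embedding a Toeplitz matrix in a larger circulant gives a simple iterative solver, which can fail when the matrix is ill-conditioned. This paper removes that difficulty, for a large class of equations, by using a direct sum of circulants. We consider the normal equations of convolution with finitely many filters of radius at most $q$. The $N$ unknowns are indexed by the lattice points of an arbitrary bounded convex subset of $\mathbb R^d$, and the symbol may vanish on curves or surfaces. We construct circulants of total order $O(N)$ for which the iteration converges at a rate depending only on $d$ and $q$. After a preprocessing that involves only the index set and $q$, relative error $\varepsilon$ in the energy norm costs $O(N\log N\log(1/\varepsilon))$ arithmetic operations. The proof rests on a new Hardy–Rellich inequality. It holds for every scalar constant-coefficient differential operator on every bounded convex domain, with a constant depending only on the order and the dimension. The constants are not made explicit.

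## 1. Introduction

Circulant preconditioners solve many Toeplitz systems in $O(N\log N)$ operations [1,2]. The situation is less favorable when there are several levels and the symbol has zeros. Circulant-like preconditioners are not superlinear [3], and the usual trigonometric algebras do not in general give bounded condition numbers [4]. Band preconditioners [5] reduce many dense problems to banded ones, which must then be solved. Nested dissection [6] does this, but needs $O(N^{3/2})$ operations in the plane and $O(N^2)$ in space. Multigrid is optimal for suitable symbols with isolated zeros on rectangular grids [7,8], and fictitious space methods handle elliptic problems on more general regions [9].

Ferreira and Domínguez [10] proposed to enlarge a linear system in exchange for structure. They embed a Toeplitz matrix $T$ in a circulant and solve $Tu=b$ by an iteration equivalent to $u\leftarrow u+H(b-Tu)$, where $H$ is the leading block of the inverse circulant. They identified ill-conditioning as the limitation of the method. They also left open whether the idea is useful for principal submatrices of circulants that are not Toeplitz. This paper addresses both points.

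Call a finite set $S\subset\mathbb Z^d$ *convex* if $S=\mathbb Z^d\cap\operatorname{conv}S$, and put $N=|S|$. For $q\ge1$, let $\mathcal F(d,q)$ be the set of nonzero finite sums

$$f(\xi)=\sum_l|P_l(\xi)|^2=\sum_a t_ae^{ia\cdot\xi},$$

where the $P_l$ are trigonometric polynomials whose frequencies are integer vectors of length at most $q$. We study the positive definite matrices

$$T=(t_{y-x})_{x,y\in S}. \tag{1}$$

They are principal submatrices of multilevel circulants, and they arise in least-squares deconvolution with a support constraint. One example is $f=(\cos\xi_1+\cos\xi_2+\cos\xi_3-1)^2$, which vanishes on a surface, with $S$ the set of lattice points in a ball.

We construct a sparse isometry $W$, which depends only on $S$ and $q$, and a direct sum $C$ of multilevel circulants of total order $O(N)$. The main result, Theorem 5, is that

$$K^{-1}T^{-1}\preceq W^*C^{-1}W\preceq KT^{-1},\qquad K=K(d,q).$$

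The constant does not depend on the size or shape of $S$, on the filter coefficients, or on the zeros of $f$. We know of no earlier FFT-based preconditioner with such a bound, even for discs in the plane. Curved boundaries are the essential difficulty: the number of facets of $\operatorname{conv}S$ is unbounded, so no argument that loses a factor for each facet can succeed.

The analysis requires an inequality of independent interest. Let $\Omega\subset\mathbb R^d$ be bounded, open and convex. Put $B_x=\{v:x\pm v\in\overline\Omega\}$, with polar set $B_x^\circ$, and let $D=-i\nabla$. Theorem 3 states that every complex polynomial $P$ of degree at most $m$ satisfies

$$\int_\Omega\max_{\zeta\in B_x^\circ}|P(D+\zeta)u(x)|^2\,dx\le c(d,m)\int_\Omega|P(D)u|^2\,dx,\qquad u\in C_c^\infty(\Omega). \tag{2}$$

With the fixed set $\Omega-\Omega$ in place of $B_x$, this is Hörmander's inequality [11], which has no boundary weight. Inequalities with boundary weights on convex domains were proved for polyharmonic operators by Owen [12], and for homogeneous elliptic operators by Barbatis and Paschalis [13]. Inequality (2) requires neither ellipticity nor homogeneity, and it is affinely invariant. Unlike [12,13], we do not seek explicit constants.

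Section 2 collects facts about symbols and convex sets, and Section 3 constructs the embedding. Section 4 proves (2). Section 5 deduces the convergence theorem and shows that a single circulant cannot achieve the same.

## 2. Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $\|\cdot\|$ for the norm of $L^2$ or $\ell^2$, and $\hat u$ for the unitary Fourier transform. The notation $X\lesssim Y$ means $X\le cY$, with $c$ depending only on $d$ and $m$ (on $d$ and $q$ in Sections 3 and 5). Further dependence is shown by subscripts, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

### 2.1. Symbols

A *symbol of order* $m\ge1$ is either a nonzero polynomial of degree at most $m$, or a nonzero exponential sum $\sum_a p_ae^{ia\cdot\xi}$ with at most $m+1$ frequencies $a\in\mathbb R^d$. In the second case $P(D)u(x)=\sum_a p_au(x+a)$.

The inequalities of Remez and of Turán–Nazarov [14] state that

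$$\max_I|P|\le(c|I|/|E|)^m\sup_E|P|$$

for every segment $I$ and every $E\subset I$ of positive length, with $c$ absolute. For an invertible real matrix $A$, define

$$w_{P,A}(\xi)=\max_{|A^T\zeta|\le1}|P(\xi+\zeta)|.$$

Then $w=w_{P,A}$ satisfies

$$w(\xi+\zeta)\lesssim(1+|A^T\zeta|)^m\,w(\xi), \tag{3}$$

$$\bigl|\{\zeta:\ |A^T\zeta|\le1,\ |P(\xi+\zeta)|<\varepsilon w(\xi)\}\bigr|\lesssim\varepsilon^{1/m}/|\det A|. \tag{4}$$

For (3), apply the quoted inequality to segments starting at $\xi$. For (4), apply it to the chords starting at a point where the maximum is attained, and integrate in polar coordinates about that point.

A smooth function $\chi$ is a *bump for* $A$ if, for some $x_0$, the function $\chi(x_0+Ay)$ is supported where $|y|\lesssim1$ and its derivatives of each order $k$ are $\lesssim_k1$. Then $\int|\hat\chi(\zeta)|(1+|A^T\zeta|)^kd\zeta\lesssim_k1$. Young's inequality gives

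$$\|w\,\widehat{\chi v}\|_p\lesssim\|w\hat v\|_p,\qquad p=2,\infty, \tag{5}$$

for every weight $w$ that satisfies (3), possibly with a larger exponent depending on $m$.

The next lemma is Hörmander's inequality, with a proof that also covers exponential sums.

**Lemma 1.** *If $P$ is a symbol of order $m$ and $v\in C_c^\infty$ is supported in $x_0+A\mathbb B$, then $\|w_{P,A}\hat v\|\lesssim\|P(D)v\|$.*

**Proof.** We may assume $A=I$. Put $w=w_{P,I}$ and $F=w|\hat v|$. Since $v=\chi v$ for a bump $\chi$, we have $F\lesssim F*k$ with $k(\zeta)=(1+|\zeta|)^{-d-1}$. By (3) and (4), the set $Z=\{|P|<\varepsilon w\}$ meets every unit ball in measure $\lesssim\varepsilon^{1/m}$. The Cauchy–Schwarz inequality gives

$$\int_ZF^2\lesssim\|k\|_1\,\|1_Z*k\|_\infty\|F\|^2\lesssim\varepsilon^{1/m}\|F\|^2.$$

For a small fixed $\varepsilon$ this is at most $\frac12\|F\|^2$. Outside $Z$ we have $F\le|P\hat v|/\varepsilon$. □

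These estimates pass to sequences as follows. Given a finitely supported $u$ on $\mathbb Z^d$, put $u^\varepsilon=\sum_xu(x)\beta_\varepsilon(\cdot-x)$, where $\beta_\varepsilon$ is smooth, has norm one and is supported in $\varepsilon\mathbb B$. If $w$ is bounded and $2\pi\mathbb Z^d$-periodic, then $w(D)$ acts separately on the cosets of $\mathbb Z^d$. Hence, for continuous $\chi$,

$$\lim_{\varepsilon\to0}\|w(D)(\chi u^\varepsilon)\|_{L^2}=\|w(D)(\chi u)\|_{\ell^2}. \tag{6}$$

In particular, Lemma 1 and the case $p=2$ of (5) hold for sequences when $P$ has integer frequencies.

### 2.2. Windows on a convex set

Let $\Omega$ be bounded, open and convex. The sets $x+B_x$ are its Macbeath regions. The packing argument below is classical [15], and related partitions of unity are used in [16] to study Hankel operators.

The norm with unit ball $B_x$ is $\|v\|_x=\sup_\ell|\ell(x+v)-\ell(x)|/\ell(x)$, where $\ell$ ranges over the affine functions positive on $\Omega$. It follows that

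$$(1-r)B_x\subset B_y\subset(1+r)B_x\qquad\text{if }\|y-x\|_x\le r<1. \tag{7}$$

Put $\kappa=1/(40d)$. Choose a maximal family $x_1,x_2,\dots$ in $\Omega$ such that the sets $x_j+\kappa B_{x_j}$ are disjoint. Write $B_j=B_{x_j}$ and $Q_j(r)=x_j+rB_j$. By John's theorem there are upper triangular matrices $A_j$, with positive diagonal, such that

$$A_j\mathbb B\subset B_j\subset2d\,A_j\mathbb B.$$

If $x+\kappa B_x$ meets $Q_j(\kappa)$, then (7) gives $\|x-x_j\|_{x_j}\le2\kappa/(1-\kappa)$, and so

$$|A_j^{-1}(x-x_j)|<1/9. \tag{8}$$

By maximality, each $x\in\Omega$ satisfies (8) for some $j$.

Call $i$ and $j$ *neighbors*, written $i\sim j$, if $Q_i(\frac12)$ meets $Q_j(\frac12)$. Then $\frac13B_j\subset B_i\subset3B_j$. Comparing volumes shows that each index has $\lesssim1$ neighbors.

Fix a smooth real function $\vartheta$, equal to $\pi/2$ on $\frac18\mathbb B$ and supported in $\frac14\mathbb B$. Put $\vartheta_j(x)=\vartheta(A_j^{-1}(x-x_j))$, and define the *windows*

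$$\chi_j=\sin\vartheta_j\prod_{i<j}\cos\vartheta_i.$$

Then $\sum_j\chi_j^2=1$ on $\Omega$, and the sum is locally finite. The window $\chi_j$ is supported in the *cell* $E_j=x_j+\frac14A_j\mathbb B$, and it is a bump for $A_i$ whenever $i\sim j$.

For a symbol $P$ and $u\in C_c^\infty(\Omega)$, we write

$$w_j=w_{P,A_j},\qquad M_P(u)=\Bigl(\sum_j\|w_j\widehat{\chi_ju}\|^2\Bigr)^{1/2}.$$

## 3. The method

Let $S\subset\mathbb Z^d$ be finite, nonempty and convex, and let $f\in\mathcal F(d,q)$. For sequences supported in $S$, the matrix (1) satisfies $u^*Tu=\sum_l\|P_l(D)u\|^2$.

The construction is recursive in $d$. For $d=0$ the set is a point, and we take $W=1$ and $C=t_0$. For $d\ge1$ we use a padding length $L=L(d,q)\ge40d^2q$, which will be fixed in Theorem 4.

**(1) Windows.** Apply Section 2.2 to the interior $\Omega$ of $\operatorname{conv}S+L\mathbb B$. Choose the centers in $S$ for as long as possible, and only then complete the family. By (8), the later windows vanish near $S$, so only the centers in $S$ are used below. For these we have $L\mathbb B\subset B_j$, and hence

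$$\|A_j^{-1}\|\le2d/L. \tag{9}$$

Put $S_j=S\cap E_j$. Call the cell *interior* if $E_j\subset\operatorname{conv}S$, and a *boundary* cell otherwise.

**(2) Interior cells.** Round the entries of $A_j$ to the nearest integers, obtaining $\tilde A_j$, and let $\Gamma_j=\mathbb Z^d/\tilde A_j\mathbb Z^d$. By (9),

$$\|A_j^{-1}\tilde A_j-I\|\le0.1,\qquad E_j+2q\mathbb B\subset x_j+0.35A_j\mathbb B.$$

So $\Gamma_j$ is finite, and distinct lattice points of $E_j+2q\mathbb B$ remain distinct in $\Gamma_j$. Let $W_j:\mathbb C^{S_j}\to\mathbb C^{\Gamma_j}$ be zero padding, and define

$$(C_jz)(x)=\sum_at_a\,e^{-|A_j^{-1}a|^2/2}\,z(x+a),\qquad x\in\Gamma_j. \tag{10}$$

The group $\Gamma_j$ is a product of at most $d$ cyclic groups, so $C_j$ is a multilevel circulant. Its entries are those of $T$, damped by a Gaussian.

**(3) Boundary cells.** Take $y\in E_j\setminus\operatorname{conv}S$ and a unit vector $\nu$ with $\nu\cdot y\ge\max_{x\in S}\nu\cdot x$. Then $|\nu\cdot v|\le L$ for $v\in B_y$. Since $\frac34B_j\subset B_y$, the cell is thin in the direction $\nu$:

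$$|A_j^T\nu|\le4L/3. \tag{11}$$

Put $\iota=d^{-1}(2q)^{-d}$. The integer vectors $a$ with $|a|\le2q$ and $|\nu\cdot a|<\iota$ do not span $\mathbb R^d$, because any $d$ of them have determinant of modulus less than one. Add coordinate vectors to them until they span a hyperplane $V$. The number of possible hyperplanes is bounded in terms of $d$ and $q$. For each we fix a basis of $V\cap\mathbb Z^d$.

Cut $S_j$ into slices parallel to $V$. Each slice is identified with a convex subset of $\mathbb Z^{d-1}$, and the corresponding diagonal block of $T$ has symbol

$$f^V=\sum_{a\in V}t_ae^{ia\cdot\xi}=\sum_{l,n}|P_{l,n}|^2. \tag{12}$$

Here $P_{l,n}$ collects the terms of $P_l$ whose frequencies lie in the $n$th coset of $V$. Multiplying $P_{l,n}$ by an exponential moves its frequencies into $V\cap2q\mathbb B$. Thus $f^V\in\mathcal F(d-1,q')$ for some $q'=q'(d,q)$. Apply the construction to each slice, and let $W_j$ and $C_j$ be the direct sums of the resulting matrices.

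**(4) Iteration.** Define

$$Wu=\bigl(W_j(\chi_ju)\bigr)_j,\qquad C=\bigoplus_jC_j,\qquad H=W^*C^{-1}W,$$

and solve $Tu=b$ by

$$u_{k+1}=u_k+\alpha H(b-Tu_k),\qquad\alpha>0. \tag{13}$$

Our first theorem says that the problem grows only by a constant factor.

**Theorem 1.** *The matrix $W$ depends only on $S$ and $q$, satisfies $W^*W=I$, and has at most one nonzero entry in each row. The matrix $C$ is a direct sum of positive definite multilevel circulants, of total order $\lesssim N$. Given $W$ and the data $A_j,\Gamma_j$ at all stages of the recursion, forming $C$ and performing a step of (13) take $\lesssim N\log(2N)$ operations.*

**Proof.** The statements about $W$ follow by induction from $\sum_j\chi_j^2=1$.

For an interior cell, the eigenvalues of $C_j$ are values of

$$f_j(\xi)=(2\pi)^{-d/2}\int f(\xi+A_j^{-T}\zeta)e^{-|\zeta|^2/2}d\zeta\asymp\sum_lw_{P_l,A_j}(\xi)^2>0. \tag{14}$$

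The equivalence follows from (3) and (4), with $m+1=|\mathbb Z^d\cap q\mathbb B|$. By (9), the unit cubes centered at the points of $S_j$ cover $x_j+\frac18A_j\mathbb B$. Hence $|\Gamma_j|\lesssim\det A_j\lesssim|S_j|$.

For a boundary cell, $C_j$ has order $\lesssim|S_j|$ by induction. The cells have bounded overlap, so $\sum_j|S_j|\lesssim N$. Finally, the circulants are diagonalized by FFTs, and $T$ has $\lesssim1$ nonzero entries in each row. □

## 4. Analysis for differential operators

Convergence depends on showing that windowing increases the energy by at most a constant factor, that is, $M_P(u)\lesssim\|P(D)u\|$. In this section we prove this for polynomials, on any bounded open convex set $\Omega$.

In each cell we separate two kinds of frequencies. Near a frequency of the first kind, $P$ is almost independent of one variable, and induction on $d$ applies. The remaining frequencies form a set of bounded measure, on which a uniform estimate suffices.

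The next theorem permits $P$ to be replaced by a different polynomial in each cell and near each frequency. Its first step adapts the use of slowly varying partitions of unity in the theory of limit operators [17].

**Theorem 2.** *Given $K_0\ge1$, there is $\tau=\tau(d,m,K_0)>0$ with the following property. Let $P$ be a symbol of order $m$ and let $u\in C_c^\infty(\Omega)$. If $P$ is an exponential sum, assume that its frequencies lie in $\frac14B_j$ whenever $\chi_ju\not\equiv0$. Let $Z_j\subset\mathbb R^d$ be measurable sets. Suppose that for each $j$ and each $\xi_0\in Z_j$ there is a polynomial $R$, of degree at most $m$, such that*

*(a) $M_R(v)\le K_0\|R(D)v\|$ for all $v\in C_c^\infty(\Omega)$;*

*(b) $|P(\xi)-R(\xi)|\le\tau\,w_j(\xi_0)\,(1+|A_j^T(\xi-\xi_0)|)^{2m+1}$ for all $\xi$.*

*Then*

$$G(u):=\Bigl(\sum_j\int_{Z_j}w_j^2|\widehat{\chi_ju}|^2\Bigr)^{1/2}\le2K_0\|P(D)u\|+\tfrac12M_P(u).$$

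**Proof.** We use two parameters, $\delta\in(0,1)$ and $\Lambda>1$, to be chosen at the end.

*Localization in space.* Let $\mathcal G$ be the group of affine maps whose linear part is upper triangular with positive diagonal, with left Haar measure $ds$. It contains the maps $s_j(y)=x_j+A_jy$. For $i\sim j$, the elements $s_i^{-1}s_j$ lie in a compact set $\mathcal K$ that depends only on $d$.

The group is solvable, hence amenable. By Reiter's condition [18, Appendix G], there is a continuous, compactly supported $\rho$ on $\mathcal G$ with $\|\rho\|=1$ and $\|\rho(k\,\cdot)-\rho\|\le\delta$ for all $k\in\mathcal K$. It depends only on $d$ and $\delta$. The functions $\rho_j(s)=\rho(s_j^{-1}s)$ are unit vectors in $L^2(\mathcal G)$, and $\|\rho_i-\rho_j\|\le\delta$ for $i\sim j$.

Put $u_s=\sum_i\rho_i(s)\chi_i^2u$, and write $\langle X_s\rangle=(\int X_s^2\,ds)^{1/2}$. We have

$$\chi_ju_s=\rho_j(s)\chi_ju+\sum_{i\sim j}\bigl(\rho_i(s)-\rho_j(s)\bigr)\chi_i^2\chi_ju.$$

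By (5) and Minkowski's inequality,

$$G(u)\le\langle G(u_s)\rangle+c\delta M_P(u),\qquad\langle M_P(u_s)\rangle\lesssim M_P(u). \tag{15}$$

The functions $g_i=P(D)(\chi_i^2u)$ add up to $P(D)u$, are supported in $Q_i(\frac12)$, and satisfy $\|g_i\|\lesssim\|w_i\widehat{\chi_iu}\|$. At any point $x$, the indices with $g_i(x)\ne0$ are mutual neighbors. Since $P(D)u_s=\sum_i\rho_i(s)g_i$, we get

$$\langle|P(D)u_s(x)|\rangle\le|P(D)u(x)|+\delta\sum_i|g_i(x)|.$$

Taking norms in $x$ and using bounded overlap,

$$\langle\|P(D)u_s\|\rangle\le\|P(D)u\|+c\delta M_P(u). \tag{16}$$

*Localization in frequency.* Fix $s$ and put $v=u_s$. Let $J$ be the set of neighbors of the indices $i$ with $\rho_i(s)\ne0$. Change coordinates by $s^{-1}$, which preserves the hypotheses and multiplies all the norms by a common factor.

For $j\in J$, the map $s^{-1}s_j$ lies in a compact set depending only on $d$ and $\delta$. So in the new coordinates $|x_j|$, $\|A_j\|$ and $\|A_j^{-1}\|$ are $\lesssim_\delta1$. As the sets $Q_j(\kappa)$ are disjoint, also $|J|\lesssim_\delta1$. With $w=w_{P,I}$, (3) and (5) give

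$$w_j\asymp_\delta w\quad(j\in J),\qquad\|w\hat v\|\lesssim_\delta M_P(v).$$

Fix a smooth $\beta$ of norm one, supported in $\mathbb B$. Put $\psi(\xi)=\Lambda^{-d/2}\hat\beta(\xi/\Lambda)$ and $v_\lambda=\psi(D-\lambda)v$ for $\lambda\in\mathbb R^d$. The support of $v_\lambda$ lies within distance $1/\Lambda$ of that of $v$. If $\Lambda$ is large in terms of $\delta$, it is therefore contained in the union of the sets $Q_i(\frac12)$ with $\rho_i(s)\ne0$. Thus $v_\lambda\in C_c^\infty(\Omega)$, and $\chi_jv_\lambda=0$ for $j\notin J$.

The difference $e_{j,\lambda}=\widehat{\chi_jv_\lambda}-\psi(\cdot-\lambda)\widehat{\chi_jv}$ is given by

$$e_{j,\lambda}(\xi)=(2\pi)^{-d/2}\int\hat\chi_j(\zeta)\bigl[\psi(\xi-\zeta-\lambda)-\psi(\xi-\lambda)\bigr]\hat v(\xi-\zeta)\,d\zeta.$$

The bracket has norm at most $|\zeta|/\Lambda$ in $L^2(d\lambda)$. By (3) and Minkowski's inequality,

$$\sum_{j\in J}\int\|w_je_{j,\lambda}\|^2d\lambda\lesssim_\delta\Lambda^{-2}M_P(v)^2.$$

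Choose $r$, depending only on $\beta$, such that $\int_{|\xi|<r\Lambda}|\psi|^2\ge\frac14$. Let $U$ be the set of $\lambda$ at distance less than $r\Lambda$ from $\bigcup_{j\in J}Z_j$. For $\xi$ in this union, $\int_U|\psi(\xi-\lambda)|^2d\lambda\ge\frac14$. Consequently

$$G(v)\le2\Bigl(\int_UM_P(v_\lambda)^2d\lambda\Bigr)^{1/2}+c_\delta\Lambda^{-1}M_P(v). \tag{17}$$

*Replacement of the symbol.* Given $\lambda\in U$, choose $j\in J$ and $\xi_0\in Z_j$ with $|\lambda-\xi_0|<r\Lambda$, and take the corresponding $R$. The weight

$$\omega_\lambda(\xi)=w(\xi)(1+|\xi-\lambda|)^{3m+1}$$

satisfies (3) with $A=I$ and exponent $4m+1$, uniformly in $\lambda$. By (b) and (3), $|P-R|\le c_{\delta,\Lambda}\tau\omega_\lambda$. Hence $w_i\le w_{R,A_i}+c_{\delta,\Lambda}\tau\omega_\lambda$ for all $i\in J$. Using (5) and then (a),

$$\begin{aligned}M_P(v_\lambda)&\le M_R(v_\lambda)+c_{\delta,\Lambda}\tau\|\omega_\lambda\hat v_\lambda\|\\&\le K_0\|P(D)v_\lambda\|+c_{\delta,\Lambda}K_0\tau\|\omega_\lambda\hat v_\lambda\|.\end{aligned}$$

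By Fubini's theorem, $\int\|P(D)v_\lambda\|^2d\lambda=\|P(D)v\|^2$ and $\int\|\omega_\lambda\hat v_\lambda\|^2d\lambda=c_\Lambda\|w\hat v\|^2$. So (17) becomes

$$G(v)\le2K_0\|P(D)v\|+\bigl(c_\delta\Lambda^{-1}+c_{\delta,\Lambda}K_0\tau\bigr)M_P(v).$$

This holds in the original coordinates too, for every $s$. Together with (15) and (16), it gives

$$G(u)\le2K_0\|P(D)u\|+\bigl(cK_0\delta+c_\delta\Lambda^{-1}+c_{\delta,\Lambda}K_0\tau\bigr)M_P(u).$$

Choose $\delta$, then $\Lambda$, then $\tau$, so that each of the three terms in parentheses is at most $1/6$. □

We turn to the frequencies near which a polynomial depends on all its variables. Write $P_\xi=P(\xi+\cdot)$, and give the polynomials of degree at most $m$ the Hilbert norm $[p]=(\sum_\alpha|p^{(\alpha)}(0)|^2)^{1/2}$. The following lemma is a uniform counterpart of the fact that the localizations of a polynomial at infinity lose a variable [19, Section 10.2].

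**Lemma 2.** *Let $P\ne0$ be a polynomial of degree at most $m$, and let $\sigma>0$. The set*

$$X=\{\xi\in\mathbb R^d:\ [\partial_\theta P_\xi]>\sigma[P_\xi]\text{ for every unit vector }\theta\in\mathbb R^d\}$$

*has measure $\lesssim_\sigma1$.*

**Proof.** Let $p=P_\xi/[P_\xi]$, and let $\Pi(\xi)=pp^*$ be the orthogonal projection onto the span of $p$. Decompose the directional derivative of the polynomial $p$ as $\partial_\theta p=\mu p+e$, with $e\perp p$. The derivative of $\Pi$ in the direction $\theta$ is $ep^*+pe^*$, whose Frobenius norm is $\sqrt2\,[e]$.

On our space of polynomials, $\partial_\theta$ has norm $\lesssim1$ and $\partial_\theta^{m+1}=0$. Therefore

$$\mu^{m+1}p=-\sum_{k=0}^m\mu^k\partial_\theta^{m-k}e,$$

and $|\mu|^{m+1}\lesssim[e]$. On $X$ we have $|\mu|+[e]>\sigma$, so $[e]\gtrsim_\sigma1$ for every $\theta$. By the Cauchy–Binet formula, at each point of $X$ some $d\times d$ minor of the real Jacobian of $\Pi$ has modulus $\gtrsim_\sigma1$.

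The real and imaginary parts of the entries of $\Pi$ take values in $[-1,1]$, and are quotients of polynomials of degree at most $2m$. Let $F:\mathbb R^d\to[-1,1]^d$ consist of any $d$ of them. By Bézout's theorem, $F$ takes each value at no more than $(2m)^d$ points where $\det F'\ne0$. The area formula gives $\int|\det F'|\le(4m)^d$. Summing over the choices of $F$ proves the lemma. □

On this set we use the following uniform estimate.

**Lemma 3.** *If $P$ is a polynomial of degree at most $m$ and $u\in C_c^\infty(\Omega)$, then*

$$\sum_j\frac{\|w_j\widehat{\chi_ju}\|_\infty^2}{\det A_j}\lesssim\|P(D)u\|^2.$$

**Proof.** *A Laplace transform.* Let $h(\eta)=\sup_{x\in\Omega}\eta\cdot x$ and $\mathcal Lg(\eta)=\int_\Omega e^{\eta\cdot x-h(\eta)}g(x)\,dx$. Then

$$\int_{\mathbb R^d}|\mathcal Lg|^2\,d\eta\le(2\pi)^d\|g\|^2. \tag{18}$$

This is a form of the boundedness of the Hilbert matrix of a convex set, for which see Bampouras [20]. We include a proof. By density we may take $g\in C_c^\infty(\Omega)$. For a unit vector $\theta$, the function

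$$\Phi_\theta(z)=z^{(d-1)/2}\int e^{z(\theta\cdot x-h(\theta))}g(x)\,dx$$

decays rapidly in $\operatorname{Re}z\ge0$, so it belongs to the Hardy space of that half-plane. The Fejér–Riesz inequality gives $\int_0^\infty|\Phi_\theta(t)|^2dt\le\frac12\int_{\mathbb R}|\Phi_\theta(it)|^2dt$. Integration over $\theta$ and Plancherel's theorem give (18).

*Disjoint dual cells.* By [21, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2], $\Omega$ has a self-concordant barrier $\phi$. We need only that $\phi$ is of class $C^2$ and satisfies

$$v^T\phi''(x)v\ge\|v\|_x^2,\qquad\nabla\phi(x)\cdot(y-x)\le c(d)\qquad(x,y\in\Omega). \tag{19}$$

Put $r=\kappa/(10d)$, $\eta_j=\nabla\phi(x_j)$ and $Y_j=\{\eta:|A_j^T(\eta-\eta_j)|\le r\}$. If $\eta\in Y_j$ and $\|v\|_{x_j}=\kappa$, then (7) and (19) give

$$\phi(x_j+v)-\phi(x_j)-\eta\cdot v\ge\kappa^2/4-2dr\kappa>0.$$

Hence the strictly convex function $\phi(x)-\eta\cdot x$ attains its minimum in $Q_j(\kappa)$. The minimizer is unique and the sets $Q_j(\kappa)$ are disjoint, so the sets $Y_j$ are disjoint.

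*One cell.* Put $g=|P(D)u|$. By (18) and disjointness, it remains to show that

$$\|w_j\widehat{\chi_ju}\|_\infty^2\lesssim\det A_j\int_{Y_j}(\mathcal Lg)^2\,d\eta. \tag{20}$$

This statement is affinely invariant, so assume $x_j=0$ and $A_j=I$. Then $|\eta_j|\lesssim1$ by (19). Each $\eta\in Y_j$ equals $\nabla\phi(y)$ for some $y\in Q_j(\kappa)$, so (19) also gives $h(\eta)\lesssim1$. Therefore

$$|(P\hat u)(\xi+i\eta)|\lesssim\mathcal Lg(\eta),\qquad\xi\in\mathbb R^d,\ \eta\in Y_j. \tag{21}$$

We now use Malgrange's division estimate [22]: for $F$ entire and $z\in\mathbb C^d$,

$$[P_z]^2|F(z)|^2\lesssim\int_{z'\in\mathbb C^d,\ |z'-z|\le r}|PF|^2.$$

To recall the proof, take $z=0$ and $[P]=1$. Choose $\theta\in\mathbb C^d$ with $|\theta|\le r/2$ such that $P$ has no zero on the circle $\{e^{it}\theta\}$. The maximum principle bounds $|F(0)|$ by a multiple of the maximum of $|PF|$ on this circle. The same circle serves for nearby $P$, so the constant is uniform by compactness. The mean value inequality completes the argument.

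Take $F=\hat u$ and $z=\xi+i\eta_j$. Since $[P_z]\asymp w_j(\xi)$, (21) gives

$$w_j(\xi)^2|\hat u(\xi+i\eta_j)|^2\lesssim\int_{Y_j}(\mathcal Lg)^2\,d\eta.$$

The function $\hat u(\cdot+i\eta_j)$ is the Fourier transform of $e^{\eta_j\cdot x}u$. Applying (5), with $p=\infty$ and the bump $\chi_je^{-\eta_j\cdot x}$, proves (20). □

We can now prove inequality (2). Write $P^\sharp u(x)=\max_{\zeta\in B_x^\circ}|P(D+\zeta)u(x)|$.

**Theorem 3.** *Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $P$ be a complex polynomial of degree at most $m$. For all $u\in C_c^\infty(\Omega)$,*

$$M_P(u)\asymp\|P^\sharp u\|\lesssim\|P(D)u\|,$$

*with constants that depend only on $d$ and $m$.*

**Proof.** We may assume $P\ne0$. In coordinates where $A_j=I$, the equivalence of norms on polynomials gives

$$w_j^2\asymp\sum_\alpha|P^{(\alpha)}|^2,\qquad(P^\sharp v)^2\asymp\sum_\alpha|P^{(\alpha)}(D)v|^2\quad\text{on }E_j.$$

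Hence $\|w_j\widehat{\chi_ju}\|\asymp\|P^\sharp(\chi_ju)\|$, and Leibniz's rule gives $P^\sharp(\chi_jv)\lesssim1_{E_j}P^\sharp v$. By bounded overlap, $M_P(u)\lesssim\|P^\sharp u\|$. The reverse inequality follows in the same way from

$$P^\sharp u\le\sum_jP^\sharp(\chi_j^2u)\lesssim\sum_jP^\sharp(\chi_ju).$$

We prove the remaining inequality by induction on $d$. First let $R$ be a polynomial of degree at most $m$ with $\partial_\theta R=0$ for some real $\theta\ne0$. If $d=1$, then $R$ is constant and $R^\sharp v=|Rv|$. If $d>1$, a linear change of coordinates makes $R$ independent of $\xi_d$, so that $R(D)$ acts within the slices of $\Omega$ on which the last coordinate is constant.

The set $B_x$ of such a slice is a section of the set $B_x$ of $\Omega$, and its polar is the projection of $B_x^\circ$. Thus $R^\sharp v$ is the same whether it is computed in $\Omega$ or in the slice. The induction hypothesis and Fubini's theorem give $\|R^\sharp v\|\lesssim\|R(D)v\|$. In both cases, $R$ satisfies condition (a) of Theorem 2 with some $K_0=K_0(d,m)$.

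Let $\tau$ be given by Theorem 2. Fix $j$ and work in coordinates where $A_j=I$. Let $Z_j$ be the complement of the set $X$ of Lemma 2. For $\xi_0\in Z_j$ there is a unit vector $\theta$ with $[\partial_\theta P_{\xi_0}]\le\sigma[P_{\xi_0}]$. Define

$$R(\xi_0+\zeta)=P\bigl(\xi_0+\zeta-(\zeta\cdot\theta)\theta\bigr).$$

Then $\partial_\theta R=0$, and integration along $\theta$ gives

$$|(P-R)(\xi_0+\zeta)|\lesssim\sigma\,w_j(\xi_0)(1+|\zeta|)^m.$$

So (b) holds for a suitable $\sigma=\sigma(d,m)$.

In the original coordinates, Lemma 2 says that the complement of $Z_j$ has measure $\lesssim1/\det A_j$. Lemma 3 and Theorem 2 now give

$$M_P(u)\le G(u)+c\|P(D)u\|\le(2K_0+c)\|P(D)u\|+\tfrac12M_P(u).$$

Since $M_P(u)$ is finite, the theorem follows. □

**Remark.** The set $B_x^\circ$ contains a vector of length $1/\operatorname{dist}(x,\partial\Omega)$. For elliptic $P$ of degree $m$, the theorem therefore bounds $\|u/\operatorname{dist}(\cdot,\partial\Omega)^m\|$, as in the usual Hardy–Rellich inequality, and it does so uniformly in the lower-order coefficients. The theorem applies equally to the heat, wave and Schrödinger operators.

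## 5. Analysis for positive definite matrices

We return to the setting of Section 3, with $m+1=|\mathbb Z^d\cap q\mathbb B|$. The padding makes every cell much wider than the filters. At the frequency scale of a cell, a filter is then close to its Taylor polynomial.

**Theorem 4.** *The length $L=L(d,q)$ can be chosen so that*

$$\sum_j\|w_{P,A_j}(D)(\chi_ju)\|^2\lesssim\|P(D)u\|^2$$

*for every sequence $u$ supported in $S$ and every trigonometric polynomial $P$ with frequencies in $\mathbb Z^d\cap q\mathbb B$.*

**Proof.** By (6), it suffices to prove $M_P(u^\varepsilon)\lesssim\|P(D)u^\varepsilon\|$ for small $\varepsilon$. Only the windows centered in $S$ contribute. We apply Theorem 2 with $Z_j=\mathbb R^d$ for these windows and $Z_j=\emptyset$ for the others. By (9), the frequencies of $P$ satisfy $|A_j^{-1}a|\le\gamma$, where $\gamma=2dq/L\le\frac14$.

Given $\xi_0$, let $R$ be the Taylor polynomial of $P$ of degree $m$ at $\xi_0$. Condition (a) holds by Theorem 3, with $K_0$ independent of $L$.

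To check (b), let $|A_j^T\zeta|=1$ and put $p(t)=P(\xi_0+t\zeta)$. The frequencies of $p$ lie in $[-\gamma,\gamma]$, and $|p(t)|\lesssim w_j(\xi_0)(1+|t|)^m$ by (3). Fix a Schwartz function $k$ with $\int k(s)e^{-i\mu s}ds=(i\mu)^{m+1}$ for $|\mu|\le1$. Then

$$|p^{(m+1)}(t)|=\gamma^{m+1}\Bigl|\int k(s)\,p(t-s/\gamma)\,ds\Bigr|\lesssim\gamma\,w_j(\xi_0)(1+|t|)^m,$$

with a constant independent of $L$. Taylor's formula gives (b) as soon as $L$ is large enough. Since $G=M_P$ here, Theorem 2 gives $M_P(u^\varepsilon)\le4K_0\|P(D)u^\varepsilon\|$. □

From now on $L$ is fixed. The next lemma justifies the slicing of the boundary cells.

**Lemma 4.** *Let $E_j$ be a boundary cell, let $v$ be supported in $S_j$, and let $v_1,v_2,\dots$ be its restrictions to the slices. Then $v^*Tv\asymp\sum_kv_k^*Tv_k$.*

**Proof.** By (12), the right-hand side equals $\sum_{l,n}\|P_{l,n}(D)v\|^2$. Each $P_l$ is the sum of at most $m+1$ pieces $P_{l,n}$, which gives $v^*Tv\lesssim\sum_kv_k^*Tv_k$.

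Conversely, fix $l$ and $n$. If two frequencies $a,a'$ of $P_l$ lie in different cosets of $V$, then $|\nu\cdot a-\nu\cdot a'|\ge\iota$. So there is a smooth function of one variable that equals $1$ at the numbers $\nu\cdot a$ coming from the $n$th coset and $0$ at the others, with support and derivatives bounded in terms of $d$ and $q$. Write it as $\mu\mapsto\int k(t)e^{i\mu t}dt$. By (3) and (11),

$$|P_{l,n}(\xi)|=\Bigl|\int k(t)P_l(\xi+t\nu)\,dt\Bigr|\lesssim w_{P_l,A_j}(\xi).$$

Lemma 1 now gives $\|P_{l,n}(D)v\|\lesssim\|P_l(D)v\|$. □

We arrive at the main result.

**Theorem 5.** *There is $K=K(d,q)>1$ such that, for every finite convex $S\subset\mathbb Z^d$ and every $f\in\mathcal F(d,q)$,*

$$K^{-1}T^{-1}\preceq H\preceq KT^{-1}. \tag{22}$$

*With $\alpha=1/K$ and any initial vector, the iteration (13) satisfies*

$$\|u_k-T^{-1}b\|_T\le(1-K^{-2})^k\,\|u_0-T^{-1}b\|_T,$$

*where $\|v\|_T^2=v^*Tv$. Given the geometric data of Theorem 1, the error is reduced by a factor $\varepsilon\le\frac12$ in $\lesssim N\log(2N)\log(1/\varepsilon)$ arithmetic operations.*

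**Proof.** We show by induction on $d$ that

$$W^*CW\preceq KT,\qquad WTW^*\preceq KC. \tag{23}$$

Both inequalities are trivial for $d=0$. Write $w_{l,j}=w_{P_l,A_j}$.

For the first, let $u\in\mathbb C^S$ and $z_j=W_j(\chi_ju)$. We claim that

$$z_j^*C_jz_j\lesssim\sum_l\|w_{l,j}(D)(\chi_ju)\|^2.$$

In an interior cell there is no wrap-around, so the left-hand side equals $(\chi_ju)^*f_j(D)(\chi_ju)$, and (14) applies. In a boundary cell, the induction hypothesis and Lemma 4 bound it by a multiple of $\sum_l\|P_l(D)(\chi_ju)\|^2$, and $|P_l|\le w_{l,j}$. Summing over $j$ and applying Theorem 4 to each $P_l$ gives the first inequality.

For the second, let $z=(z_j)$ be arbitrary and put $v_j=\chi_jW_j^*z_j$, so that $W^*z=\sum_jv_j$. The sequences $P_l(D)v_j$ are supported in the sets $Q_j(\frac12)$, which have bounded overlap. Hence

$$(W^*z)^*T(W^*z)\lesssim\sum_jv_j^*Tv_j,$$

and it suffices to show that $v_j^*Tv_j\lesssim z_j^*C_jz_j$.

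In a boundary cell, (5) and Lemma 1 give $\|P_l(D)v_j\|\lesssim\|P_l(D)W_j^*z_j\|$. The required bound then follows from Lemma 4 and the induction hypothesis.

In an interior cell, regard $z_j$ as a periodic sequence on $\mathbb Z^d$. All the lattice points of $E_j$ belong to $S$, so $v_j=\chi_jz_j$ everywhere, and

$$P_l(D)v_j(x)=(2\pi)^{-d/2}\int\hat\chi_j(\zeta)\,e^{i\zeta\cdot x}\,\bigl(P_l(D+\zeta)z_j\bigr)(x)\,d\zeta.$$

The support of the left-hand side maps injectively into $\Gamma_j$. Minkowski's inequality, Parseval's identity on $\Gamma_j$ and (3) give

$$\|P_l(D)v_j\|\lesssim\|w_{l,j}(D)z_j\|_{\ell^2(\Gamma_j)}.$$

Squaring, summing over $l$ and using (14) completes the proof of (23).

The passage to (22) is the fictitious space argument [9]. The second inequality in (23) says that $\|T^{1/2}W^*C^{-1/2}\|^2\le K$, which is equivalent to $H\preceq KT^{-1}$. The first, with $W^*W=I$, gives

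$$|b^*u|^2=|(Wb)^*(Wu)|^2\le(b^*Hb)(u^*W^*CWu)\le K(b^*Hb)(u^*Tu).$$

Taking $u=T^{-1}b$ yields $T^{-1}\preceq KH$.

Finally, $I-K^{-1}HT$ is self-adjoint for the energy inner product, and its eigenvalues lie in $[0,1-K^{-2}]$. The operation count follows from Theorem 1. □

**Remark.** The value of $K$ need not be known if $H$ is used as a preconditioner for conjugate gradients. The same $H$ also serves for dense matrices, as in [5]. If $T'$ is generated on $S$ by a measurable symbol $f'$ with $c_1f\le f'\le c_2f$, where $c_1>0$, then the eigenvalues of $HT'$ lie in $[c_1/K,c_2K]$.

### 5.1. An additional result about a single circulant

The following elementary observation shows that enlarging one circulant cannot replace the windows.

**Theorem 6.** *Let $d=1$, $S=\{1,\dots,N\}$ and $f=|1-e^{i\xi}|^2$. Let $H_0$ be the leading $N\times N$ block of the inverse of any Hermitian positive definite circulant, of any order at least $N$. Then the ratio of the extreme eigenvalues of $H_0T$ is at least $N/4$.*

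**Proof.** These eigenvalues satisfy $\lambda_{\min}T^{-1}\preceq H_0\preceq\lambda_{\max}T^{-1}$. The diagonal of $H_0$ is constant, whereas $(T^{-1})_{kk}=k(N+1-k)/(N+1)$. Compare $k=1$ with $k=\lceil N/2\rceil$. □

### 5.2. Discussion

Every nonnegative trigonometric polynomial is a sum of squared moduli when $d=1$, by the Fejér–Riesz factorization, and when $d=2$, by a theorem of Scheiderer [23]. In these dimensions Theorem 5 therefore covers every nonzero nonnegative trigonometric polynomial, uniformly over convex index sets. For $d=2$, the radius $q$, and hence $K$, may then depend on the symbol and not only on its degree. For $d\ge3$ the sum-of-squares assumption is a real restriction, and we do not know whether it can be removed.

The operation count assumes exact arithmetic. It excludes the construction of the cells and windows, which is done once for given $S$ and $q$ and serves all filters and right-hand sides. The constants produced by the proof are very large, and we make no claim about running times at practical sizes.

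## 6. Conclusions

For banded least-squares convolution equations on convex sets, a constant-factor increase in size is enough to remove the effect of ill-conditioning on the rate of convergence. The index set need not be a box, and the symbol may vanish on curves or surfaces. The additional size has to be spent on many circulants, whose shapes follow the Macbeath regions of the set. The decomposition is stable because of the Hardy–Rellich inequality (2).

It remains to find realistic constants, to treat nonnegative symbols that are not comparable to sums of squares, and to determine what survives for nonconvex index sets.
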